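# EXPONENTIAL EDGE LENGTHS FOR MULTICAST CONGESTION – A SHARP THRESHOLD FOR THE BASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard online algorithm for multicast congestion serves each request by an $r$-approximate minimum Steiner tree, where an edge of congestion $c$ has length $A^c$. Baltz and Srivastav proved a logarithmic guarantee for $A=1+1/(2r\,\mathrm{OPT})$ and found that larger bases did much better in experiments. We determine how far the base can be raised. Fix $A>1$, $r\ge1$ and a positive integer $U$, and consider undirected instances with $m$ edges and $\mathrm{OPT}\le U$. If $A\le 1+1/(rU)$, the congestion is $O(\log m)$. If $A$ is any larger, suitable $r$-approximate answers lead to congestion $\Omega(m)$, even for bounded degree and two terminals per request. For $r=1$ this happens however ties are broken. The same threshold governs the step size in Baltz and Srivastav's version of the Garg–Könemann algorithm. We also show that their heuristic has worst-case ratio $\Omega(\log n/\log\log n)$ on graphs with $n$ nodes.

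**Keywords.** Multicast congestion, online routing, multiplicative weights, lower bounds.

**Mathematics Subject Classification.** 68W27, 68W25, 90C27.

## 1. Introduction

In the multicast congestion problem we are given an undirected graph and a sequence of node sets, called *requests*. Each request has to be connected by a Steiner tree, and the largest number of trees through one edge is to be minimized. Most practical methods give an edge that already carries $c$ trees the length $A^c$ and look for a short tree. The base $A$ decides how strongly loaded edges are avoided. The known analyses need $A$ close to 1, while experiments favor much larger values. We ask whether the restriction belongs to the analysis or to the algorithm.

### 1.1. Previous work

Aspnes, Azar, Fiat, Plotkin and Waarts [1] showed that exponential lengths with a small base give an $O(\log n)$-competitive online routing algorithm. This order is optimal; see Azar, Naor and Rom [2] for load balancing and Bartal and Leonardi [4] for undirected networks.

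Baltz and Srivastav [3, Theorem 2.28] proved the bound $O(r\,\mathrm{OPT}\log n)$ for multicast requests and $A=1+1/(2r\,\mathrm{OPT})$. Their argument works for $A=1+a/(r\,\mathrm{OPT})$ with any constant $0<a<1$, and gives nothing for $a\ge1$. They report that exceeding the theoretically admissible base reduced the congestion in all their tests [3, Sect. 4]. They also adapted the algorithm of Garg and Könemann [6], and proposed a heuristic with very steep lengths whose analysis they left open.

The closest negative results concern other rules or other dynamics. Greedy rules that minimize the resulting maximum load can be polynomially bad on unrelated machines [1] and in routing [7]. Large step sizes can destroy the convergence and efficiency of multiplicative weights in repeated congestion games [11, 12]. Equilibria under exponential edge costs are studied in [8]. We know of no earlier result that locates the base at which exponential online routing fails.

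### 1.2. Our results

Fix a positive integer $U$ and consider instances with $\mathrm{OPT}\le U$. In Section 2 we show that the worst-case congestion jumps from logarithmic to linear at

$$A=1+\frac1{rU}.$$

Up to and including this value it is at most $1+\log_A(rUm)$ (Theorem 2.2). This is a small extension of [1, 3]. Our main result, Theorem 2.3, is that every larger fixed base admits congestion $\Omega(m)$. No routing can be worse in order of magnitude, since there are at most $Um$ requests. So the term $1/(2r\,\mathrm{OPT})$ in [3] can be doubled, and for integer OPT it cannot be increased any further.

For example, suppose that the requests can be served edge-disjointly. Shortest-path routing with lengths $2^c$ then has congestion at most $1+\log_2 m$. With lengths $2.001^c$ it can put a constant fraction of all requests on one edge.

For $r>1$ the lower bound uses suitably chosen approximate paths. For $r=1$ it holds for every way of choosing shortest paths. Hence for $A>1+1/U$ it applies to the implementation in [3], because Mehlhorn's 2-approximation [10] is exact for two terminals. The threshold of that particular subroutine on general requests lies between $1+1/(2U)$ and $1+1/U$, and we do not determine it.

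Section 2.3 transfers the threshold to the Garg–Könemann algorithm. Section 3 contains two elementary examples. The first shows that, when OPT is not bounded, every fixed base has ratio $\Omega(n)$ on a grid with one rectangular hole. The second shows that the heuristic of [3], which varies its base, has ratio $\Omega(\log n/\log\log n)$.

All of these are worst-case statements, and the constant in Theorem 2.3 is large. They do not conflict with the experiments of [3], where the requests are random.

### 1.3. Notations

The graph $G=(V,E)$ has $n$ nodes and $m$ edges. The requests $S_1,\dots,S_k$ have at least two terminals each. All leaves of a Steiner tree are terminals, so a Steiner tree for two terminals is a path. Paths are always simple.

We write $c(e)$ for the number of trees chosen so far that contain $e$, and $c_{\max}:=\max_e c(e)$. For a length function $l$ and a subgraph $H$, let $l(H):=\sum_{e\in E(H)}l(e)$.

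A fractional solution assigns to each $S_i$ a probability distribution on its Steiner trees. If $f_i(e)$ is the probability that the tree for $S_i$ contains $e$, the congestion of the solution is $\max_e\sum_i f_i(e)$. The least such value is OPT.

A *run with ratio $r$* of an algorithm is an execution in which each computed tree is at most $r$ times as long as a minimum Steiner tree. A run with ratio 1 is *exact*.

## 2. The threshold

We study Algorithm 2.27 of [3] with an arbitrary base $A>1$.

**Algorithm 2.1** (Online($A$))**.** Start with $c\equiv0$. For $i=1,\dots,k$, compute an approximate minimum Steiner tree $T_i$ for $S_i$ with respect to $l(e)=A^{c(e)}$, and increase $c(e)$ by 1 for all $e\in E(T_i)$.

### 2.1. Bases up to the threshold

The following proof uses the potential of Aspnes *et al.* [1], taken at the limit of its range.

**Theorem 2.2.** *Let $\mathrm{OPT}\le U$ and $1<A\le1+1/(rU)$. Every run of* Online($A$) *with ratio $r$ ends with $c_{\max}\le1+\log_A(rUm)$.*

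*Proof.* Fix an optimal fractional solution, and let $l^{(i)}$ be the length function after $i$ requests. Put

$$\rho_i(e):=U-\sum_{j\le i}f_j(e)\in[0,U],\qquad \Psi_i:=\sum_e\rho_i(e)\,l^{(i)}(e),\qquad Y_i:=\sum_e f_i(e)\,l^{(i-1)}(e).$$

Since $Y_i$ is an average length of Steiner trees for $S_i$, we have $l^{(i-1)}(T_i)\le rY_i$. Therefore

$$\Psi_i\le\Psi_{i-1}-Y_i+(A-1)U\,l^{(i-1)}(T_i)\le\Psi_{i-1}.$$

As $f_i\le\rho_{i-1}$, it follows that $Y_i\le\Psi_{i-1}\le\Psi_0=Um$. If $T_i$ is the last tree through an edge of maximum congestion, then $A^{c_{\max}-1}\le l^{(i-1)}(T_i)\le rUm$. □

### 2.2. Bases above the threshold

**Theorem 2.3.** *Let $r\ge1$, let $U$ be a positive integer, and let $A>1+1/(rU)$. There is a constant $K=K(A,U,r)$ with the following property. For every integer $\tau\ge1$ there are a simple undirected graph with at most $K\tau$ edges and maximum degree at most $K$, and a sequence of at most $K\tau$ two-terminal requests, such that*

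a) *the fractional and the integral optimum both equal $U$;*

b) *some run of* Online($A$) *with ratio $r$ ends with $c_{\max}\ge\tau$;*

c) *if $r=1$, every exact run ends with $c_{\max}\ge\tau$.*

The graph will be a chain of identical blocks. The requests of a block can be served inside it, but the algorithm sends some of them far along the chain and back. Each block therefore starts with a higher congestion than its predecessor did.

The difficulty is that in an undirected graph any edge that falls behind in congestion becomes a shortcut. We use three devices to deal with this.

- A *booster* makes some edges very long without using them in the optimal solution. Only this step needs $A>1+1/(rU)$.
- A *pump* uses such edges to force many requests out of a block.
- The *crosses* between the pumps keep the outgoing and returning parts of a path apart, while all edges gain congestion at the same rate.

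It is convenient to work with *networks*. These are multigraphs with positive rational weights $w$, in which an edge has length $l(e)=w(e)A^{c(e)}$. A set of parallel edges is a *bundle*. The weights will be removed by subdivision at the end.

#### 2.2.1. *Balanced networks*

**Definition 2.4.** A network with poles $s,t$ is *balanced of width $W$ and span $L$* if its nodes have heights $\pi(v)\in[0,L]$ such that

- $\pi(s)=0$, $\pi(t)=L$, and $w(uv)=|\pi(u)-\pi(v)|$ for every edge $uv$;
- orienting each edge towards its end of larger height and giving it one unit of flow yields an $s$–$t$ flow of value $W$.

A *traversal* consists of choosing a shortest $s$–$t$ path in the network and increasing the congestion of its edges by 1.

**Lemma 2.5.** *Suppose that all edges of such a network have congestion $h$. Then each of the next $W$ traversals has length $LA^h$, and after them all edges have congestion $h+1$.*

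*Proof.* Every $s$–$t$ path has weight at least $L$, with equality exactly if it follows the orientation. Suppose that the first $i<W$ traversals were edge-disjoint and followed the orientation. The unused edges form a flow of value $W-i$, so they contain a directed $s$–$t$ path. Such paths have length $LA^h$, and all other $s$–$t$ paths are longer. Thus the next traversal is again of this kind. After $W$ traversals the unused edges form a circulation in an acyclic digraph, so there are none. □

#### 2.2.2. *Boosters*

Fix a rational number $\mu$ with $1<\mu<A$ and

$$r(\mu-1)\sum_{j=0}^{U-1}(\mu/A)^j>1. \tag{1}$$

This is possible because the left side tends to $r(A-1)U>1$ as $\mu\to A$.

The booster is a fat tree [9] with geometrically decreasing weights, like those in the trees of Borchers and Du [5]. The idea of pushing load forward phase by phase goes back to [2].

**Definition 2.6.** Let $N\ge U$ and $B:=2^N$. A *booster* is built on a complete binary tree whose *root* has depth 0 and whose $B$ leaves have depth $N$.

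- For $1\le i\le N$, each node of depth $i$ is joined to its parent by $2B/2^i$ parallel edges. These edges form *layer $i$*.
- Each leaf is joined by one edge to each of two further nodes, the *hubs*. These *exit edges* form layer $N+1$. The two hubs may coincide.
- The edges of layer $i$ have weight $\kappa\mu^{-i}$, where $\kappa$ is defined by $\sum_{i=1}^{N+1}\kappa\mu^{-i}=1$. Note that $\kappa>\mu-1$.

The *booster requests* arrive in phases $i=U,\dots,N$. In phase $i$, write the nodes of depth $i$ as binary strings of length $i$, and pair those that differ exactly in position $i-U+1$. The lowest common ancestor of a pair has depth $i-U$. Each pair $\{u,u'\}$ is requested $2B/2^i$ times.

A *valley path* for such a request descends from $u$ to a hub and ascends from that hub to $u'$, using only edges that have not yet been used in the current phase.

**Lemma 2.7.** *Suppose that a booster meets the rest of a network only in its root and hubs, and that all its edges have congestion $h$ when its requests start.*

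a) *The booster requests can be routed with congestion at most $U$ using only layers $1,\dots,N$.*

b) *As long as the requests are served by valley paths, the next request has a valley path, and each of its valley paths is at most $r$ times as long as a shortest path. If $r=1$, every shortest path is a valley path.*

c) *When all requests have been served by valley paths, every exit edge has length at least $g_NA^h$, where $g_N:=(\mu-1)A^{-U}(A/\mu)^{N+1}$.*

*Proof.* a) Route each request through the lowest common ancestor of its terminals. In phase $i$, a bundle of layer $j\in\{i-U+1,\dots,i\}$ is needed by $2^{i-j}\cdot2B/2^i=2B/2^j$ paths. This is its number of edges, so each edge is used once. No other layer is used in phase $i$. Hence each layer is used in at most $U$ phases.

b) Consider a pair $\{u,u'\}$ in phase $i$. The edges below $u$, exit edges included, form a descending flow of value $2B/2^i$ from $u$, half of which ends in each hub. The same holds for $u'$. A valley path removes one descending path from each of the two flows, and both removed paths end in the same hub. The two remaining flows therefore always deliver equal amounts to each hub.

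It follows that a valley path exists until the requests of this pair are exhausted. At that moment every edge below $u$ and $u'$ has been used once. Different pairs use different edges. So phase $i$ raises the congestion of layers $i+1,\dots,N+1$ by exactly 1 and changes nothing else.

At the start of phase $i$, the layers $j>i$ thus have congestion $h+i-U$, and a layer $j\le i$ has congestion at least $h+j-U$. A valley path has length $2D_i$, where

$$D_i:=\kappa A^{h+i-U}\sum_{j=i+1}^{N+1}\mu^{-j}<\frac{\kappa A^{h+i-U}\mu^{-i}}{\mu-1}.$$

A path that meets each of the layers $i-U+1,\dots,i$ has length at least

$$H_i:=\sum_{j=i-U+1}^{i}\kappa\mu^{-j}A^{h+j-U}=\kappa A^{h+i-U}\mu^{-i}\sum_{j=0}^{U-1}(\mu/A)^j .$$

By (1), $D_i<rH_i$.

Let $X$ be the set of tree nodes in the subtree rooted at the ancestor of $u$ of depth $i-U+1$, and define $X'$ in the same way for $u'$. These sets are disjoint, and no edge joins them.

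Take any $u$–$u'$ path in the whole network, and consider its initial piece up to the first node outside $X$. If that node is the common ancestor, the piece has length at least $H_i$. Otherwise the node is a hub and the piece has length at least $D_i$, with equality only if it descends along edges unused in this phase. The same applies to the final piece and $X'$, and the two pieces are edge-disjoint.

The path therefore has length at least $2\min\{D_i,H_i\}\ge2D_i/r$. If $r=1$, then $D_i<H_i$, and the only paths of length $2D_i$ are the valley paths.

c) Each exit edge is used once in each of the $N+1-U$ phases. Its final length is $\kappa\mu^{-N-1}A^{h+N+1-U}\ge g_NA^h$. □

Since $\mu<A$, we have $g_N\to\infty$, although the weight of a descending path from root to hub stays equal to 1.

Call a run *regular* if it serves booster requests by valley paths and all other requests by shortest paths. We shall see that in our instance every booster has uniform congestion when its requests start. By Lemma 2.7 b), regular runs then exist and have ratio $r$, and for $r=1$ every exact run is regular.

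#### 2.2.3. *Pumps*

**Definition 2.8.** A *pump* with parameters $M,N$ has poles $s,t$ and nodes $x_0,\dots,x_M$, $y_0,\dots,y_M$. It contains the following *plain* bundles, whose edges have weight 1:

- $4B$ edges $sx_0$ and $4B$ edges $y_Mt$;
- $2B$ edges $x_{q-1}x_q$ and $2B$ edges $y_{q-1}y_q$, for $1\le q\le M$.

It also contains the following boosters of depth $N$, which are disjoint apart from their roots and hubs:

- two with root $s$ and both hubs equal to $y_0$;
- for $1\le q\le M$, one with root $x_{q-1}$ and one with root $y_{q-1}$, both with hubs $x_q$ and $y_q$;
- two with root $x_M$ and both hubs equal to $t$.

To *fire* the pump, first issue the requests of its boosters, one booster after another. Then issue the request $\{x_q,y_q\}$ exactly $2B$ times for each $q=1,\dots,M$. These last $2MB$ requests are the *driving requests*.

Give $s$ height 0, give $x_q$ and $y_q$ height $q+1$, give $t$ height $M+2$, and extend the heights through the boosters according to the weights. Each $x_q$ and each $y_q$ then has $4B$ incoming and $4B$ outgoing edges. So the pump is balanced of width $8B$ and span $M+2$.

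**Lemma 2.9.**

a) *All requests of a pump can be routed inside it with congestion at most $U$.*

b) *Let $g_N>\Lambda+(M+2)A^M$. Suppose that the pump meets the rest of a network only in its poles, and that it is fired in a regular run when all its edges have congestion $h$. Suppose also that, when a driving request arrives, some $s$–$t$ path outside the pump has length at most $\Lambda A^h$. Then the edges which this request uses outside the pump form a shortest $s$–$t$ path outside the pump.*

*Proof.* a) By Lemma 2.7 a), the booster requests need no exit edge. The two boosters with hubs $x_q,y_q$ have $2B$ leaves in total. Route one request $\{x_q,y_q\}$ along the two exit edges of each leaf.

b) Plain edges are used only by the $2MB$ driving requests, and a path uses at most one edge of a bundle. Every plain bundle has at least $2B$ edges, so it always contains an edge of congestion at most $h+M$.

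Go from $x_q$ to $s$ along $q+1$ such edges, then to $t$ outside the pump, and then to $y_q$ along $M-q+1$ such edges. This path has length at most $(\Lambda+(M+2)A^M)A^h<g_NA^h$. By Lemma 2.7 c), a shortest path therefore contains no exit edge.

Deleting the exit edges splits the pump into two components. One contains $s$ and all $x_q$, and the other contains $t$ and all $y_q$. So a shortest $x_q$–$y_q$ path leaves the pump at $s$ and returns at $t$. Its part outside the pump is itself shortest. □

#### 2.2.4. *The chain*

We now fix the remaining constants. Choose an integer $p\ge2$ and a rational $\theta>1$ with

$$(\theta-1)A^{p-1}<\theta+1<(\theta-1)A^p\qquad\text{and}\qquad\theta+A<(A-\theta)A^p.$$

The first two inequalities say that $2/(A^p-1)<\theta-1<2/(A^{p-1}-1)$, so they can be met for every $p\ge2$. As $p\to\infty$ they force $\theta\to1$, so the third holds for large $p$.

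Put $M:=4p+4$ and $\gamma:=M+2$. For a sufficiently large integer $\alpha$ and $\beta:=\theta\alpha$ we have

$$(\beta-\alpha)A^{p-1}<\alpha+\beta, \tag{2}$$

$$\gamma+\alpha+\beta<(\beta-\alpha)A^p,\qquad\gamma+\beta+A\alpha<(A\alpha-\beta)A^p. \tag{3}$$

Define $\sigma_{2h}:=\alpha A^h$ and $\sigma_{2h+1}:=\beta A^h$ for $h\ge0$. This sequence is increasing, and (3) gives

$$\gamma A^{\lfloor\nu/2\rfloor}+\sigma_\nu+\sigma_{\nu+1}<\sigma_{\nu+2p+1}-\sigma_{\nu+2p}\qquad\text{for all }\nu\ge0. \tag{4}$$

Finally put $\Lambda:=2(\alpha+\beta)A^{3p+2}$, choose $N\ge U$ with $g_N>\Lambda+(M+2)A^M$, and let $W:=4B$. A pump now has width $2W$, span $\gamma$ and $(2p+2)W$ driving requests. All these constants depend only on $A$, $U$ and $r$.

**Definition 2.10.** The *chain* of length $J$ consists of crosses $C_0,\dots,C_J$ and pumps $P_1,\dots,P_J$. The pump $P_j$ has poles $a'_j$ and $a_j$. The *cross* $C_j$ consists of four bundles of $W$ edges each:

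- the *straight* bundles $a_ja'_{j+1}$ and $b_jb_{j+1}$, whose edges have weight $\alpha$;
- the *diagonal* bundles $a_jb_{j+1}$ and $b_ja'_{j+1}$, whose edges have weight $\beta$.

Let $G_j:=C_j\cup P_{j+1}\cup C_{j+1}\cup\dots\cup P_J\cup C_J$. A *visit* to $G_j$ consists of choosing a shortest $a_j$–$b_j$ path in $G_j$ and increasing the congestion of its edges by 1. Successive visits are grouped into *rounds* of $W$ visits, numbered from 0.

An $a_j$–$b_j$ path in $G_j$ contains exactly two edges of $C_j$, and it is of one of two kinds.

- A *turn* consists of one straight and one diagonal edge, which meet in $a'_{j+1}$ or in $b_{j+1}$.
- A *pass* uses two straight or two diagonal edges. Between them it runs through $P_{j+1}$ and along an $a_{j+1}$–$b_{j+1}$ path in $G_{j+1}$.

A visit that is a pass includes one traversal of $P_{j+1}$ and one visit to $G_{j+1}$.

**Lemma 2.11.** *Suppose that $G_j$ starts with congestion 0, is loaded only by visits to $G_j$, and receives at most $2p(J-j+1)$ rounds.*

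a) *The visits in rounds $\nu<2p$ are turns, and all later visits are passes.*

b) *Every visit in round $\nu$ has length at most $\sigma_\nu+\sigma_{\nu+1}$.*

c) *After $2h$ rounds, all edges of $C_j$ have congestion $h$.*

*Proof.* We use downward induction on $j$ and, for fixed $j$, induction on the number of visits.

First let $h<p$. Suppose that after $2h$ rounds $C_j$ has uniform congestion $h$ and the rest of $G_j$ is unloaded. A turn along two edges of congestion $h$ has length $(\alpha+\beta)A^h$, and every other turn is longer. Such a turn is available until $2W$ of them have been used.

If $j=J$, there are no passes. If $j<J$, the distance between $a_{j+1}$ and $b_{j+1}$ in the unloaded $G_{j+1}$ is $\alpha+\beta$, by a) for $j+1$. So by (2) every pass is longer than

$$2\alpha A^h+\alpha+\beta>(\alpha+\beta)A^h.$$

Hence rounds $2h$ and $2h+1$ consist of $2W$ edge-disjoint turns of length $\sigma_{2h}+\sigma_{2h+1}$. They raise all of $C_j$ to congestion $h+1$. This settles the first $2p$ rounds, and with them the case $j=J$.

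Now let $j<J$ and $\nu\ge2p$. We claim that the following holds at the start of round $\nu$:

- all edges of one type in $C_j$ (straight or diagonal) have length $\sigma_\nu$, and all edges of the other type have length $\sigma_{\nu+1}$;
- exactly $\nu-2p$ rounds of passes have taken place.

This is true for $\nu=2p$. During round $\nu$, the pump $P_{j+1}$ can be traversed at length $\gamma A^{\lfloor(\nu-2p)/2\rfloor}$, by Lemma 2.5. The network $G_{j+1}$ is in its round $\nu-2p<2p(J-j)$, so a visit to it has length at most $\sigma_{\nu-2p}+\sigma_{\nu-2p+1}$.

By (4), the shortest pass with two edges of length $\sigma_\nu$ therefore has length less than

$$2\sigma_\nu+(\sigma_{\nu+1}-\sigma_\nu)=\sigma_\nu+\sigma_{\nu+1}.$$

Every turn has at least this length. The possible middle parts of a pass do not depend on its two edges in $C_j$. So every shortest path is a pass with two edges of length $\sigma_\nu$, as long as such edges remain. They suffice for exactly $W$ visits, after which they all have length $A\sigma_\nu=\sigma_{\nu+2}$. This proves the claim for $\nu+1$, and a), b) and c) follow. □

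*Proof of Theorem 2.3.* Take the chain of length $J=2\tau$ and fire $P_1,\dots,P_\tau$ in this order. By Lemma 2.9 a), all requests can be routed with congestion at most $U$. Attach a pendant edge at $a_0$, and finish the sequence with $U$ requests for its two ends. Both optima then equal $U$.

Consider a regular run. We show by induction on $j\le\tau+1$ that the following holds after $P_1,\dots,P_{j-1}$ have been fired, where $h:=j-1$.

(i) All edges of $P_j$ have congestion $h$.

(ii) $G_j$ has received exactly $2h$ rounds of visits and no other load.

(iii) All edges of $C_{j-1}$ have congestion at most $h+p$.

For $j=1$ nothing has been routed yet. Assume (i)–(iii) for some $j\le\tau$, and fire $P_j$. By (i), Lemma 2.7 applies to each of its boosters, and their requests load nothing outside the respective booster.

We claim that each driving request loads $G_j$ by exactly one visit. Suppose this is true for the earlier driving requests of $P_j$. The next visit to $G_j$ then belongs to a round $\nu<2h+2p+2=2j+2p$. Since $2j+2p\le2p(J-j+1)$, Lemma 2.11 applies. It gives an $a_j$–$b_j$ path in $G_j$ of length at most $(\alpha+\beta)A^{h+p+1}$.

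Each bundle of $C_{j-1}$ has been used by at most $(2p+2)W$ driving requests of $P_j$. By (iii), it contains an edge of congestion at most $h+3p+2$. So there is a path $b_j,a_{j-1},a'_j$ of length at most $(\alpha+\beta)A^{h+3p+2}$.

Together, these two paths join the poles of $P_j$ outside $P_j$ at length at most $\Lambda A^h$. By Lemma 2.9 b), the driving request uses a shortest $a_j$–$a'_j$ path outside $P_j$. Once $P_j$ is removed, $G_j$ meets the rest of the network only in $b_j$. The part of the path in $G_j$ is therefore a visit, as claimed.

After the firing, $G_j$ has received $2j+2p$ rounds. By Lemma 2.11, all edges of $C_j$ have congestion $j+p$, and exactly $2j$ of the rounds consisted of passes. So $G_{j+1}$ has received $2j$ rounds, and $P_{j+1}$ has been traversed $2jW$ times. By Lemma 2.5, all edges of $P_{j+1}$ have congestion $j$. This proves (i)–(iii) for $j+1$.

In particular, $P_{\tau+1}$ ends with congestion $\tau$. Statement (i) also supplies the uniformity promised after Lemma 2.7. Thus regular runs exist and have ratio $r$, and for $r=1$ they include all exact runs.

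It remains to remove the weights. They belong to a finite set of rationals that does not depend on $\tau$. Multiply them by a common constant so that they become integers greater than 1, and replace each edge by a path with that many edges. The resulting graph is simple.

A path between original nodes uses each subdivided edge completely or not at all. Hence congestions are unchanged, and all path lengths are multiplied by the same constant. Crosses and pumps have constant size, and each pump has a constant number of requests. This gives the bounds on $m$, on $k$ and on the degrees. □

### 2.3. The step size of the Garg–Könemann approach

Algorithm 2.20 of [3] has parameters $u>0$ and $0<\varepsilon<1/(2r)$. After scaling, it starts with $l\equiv1$ and sweeps repeatedly through the requests. Each computed tree multiplies the lengths of its edges by $A=1+\varepsilon/u$. With the choice of [3, Lemma 2.22], it stops after the first sweep that ends with

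$$l(G)\ge\xi:=\left(\frac m{1-2\varepsilon r}\right)^{(1+\varepsilon)/\varepsilon}.$$

It returns the average of its sweeps as a fractional solution.

**Corollary 2.12.** *Fix $r,\varepsilon,u$ and a positive integer $U$, and let $a:=\varepsilon rU/u$.*

a) *If $a<1$ and $\mathrm{OPT}\le U$, every run with ratio $r$ returns congestion at most $(1+\varepsilon)\log_A\frac1{1-a}$, independently of $m$.*

b) *If $a>1$, there are instances with $\mathrm{OPT}=U$ on which some run with ratio $r$ returns congestion $\Omega(m)$. For $r=1$ every exact run does.*

*Proof.* a) We follow the calculation in [3]. For any length function $l$, the minimum Steiner trees of all requests have total length at most $U\,l(G)$. Since lengths only grow, the lengths $l^{(q)}$ after $q$ sweeps satisfy $l^{(q)}(G)\le l^{(q-1)}(G)+a\,l^{(q)}(G)$. Hence $l^{(q)}(G)\le me^{qb}$, where $b:=\ln\frac1{1-a}$.

At termination $me^{qb}\ge\xi\ge m^{1+1/\varepsilon}$, so $\ln m\le\varepsilon qb$. Each edge has therefore been used at most $\log_A(me^{qb})\le(1+\varepsilon)qb/\ln A$ times. Divide by $q$.

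b) The first sweep is a run of Online($A$) with $A>1+1/(rU)$. On the instances of Theorem 2.3 it ends with $l(G)\ge A^\tau$. For large $\tau$ this exceeds $\xi$, which is polynomial in $\tau$. So the algorithm returns its first sweep. □

The hypothesis of [3, Lemma 2.22] is printed as $u<2\,\mathrm{OPT}$, whereas its proof uses $u\ge\mathrm{OPT}/2$. Part b) shows that a lower bound on $u$ is indeed necessary.

## 3. Two elementary examples

### 3.1. A grid with one hole

The test graphs in [3] are grids with rectangular holes. The simplest such graph is the boundary of a rectangle, which is a cycle. It already defeats every base that is chosen without regard to OPT.

**Proposition 3.1.** *Let $A>1$ and $n\ge3$, and let $R\ge2\log_A\big(n(1+A)^n\big)$ be an integer. On the cycle with $n$ edges there is a sequence of two-terminal requests with integral optimum at most $R$ for which every exact run of* Online($A$) *ends with $c_{\max}\ge(n-1)R/4$.*

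*Proof.* Let the edges be $e_1,\dots,e_n$. In stage $j=1,\dots,n$, request the two ends of $e_j$ exactly $R$ times. Routing every request along its own edge gives congestion $R$.

Let $F$ be the number of requests that have so far gone the long way round, and put $d_j:=c(e_j)-F$. This number is 0 before stage $j$ and constant after it. During stage $j$ it rises by 1 with each direct path and falls by 1 with each long path.

Let $Z_j$ be the value of $\sum_iA^{d_i}$ after stage $j$, so that $Z_0=n$. In stage $j$ the direct path is chosen only if $A^{d_j}\le\sum_{i\ne j}A^{d_i}\le Z_{j-1}$. Hence $A^{d_j}\le AZ_{j-1}$ throughout the stage, and $Z_j\le(1+A)Z_{j-1}$.

At the end of stage $j$ we therefore have $d_j\le\log_AZ_j\le R/2$. So the stage has produced $(R-d_j)/2\ge R/4$ long paths. Altogether $F\ge nR/4$, and the average congestion is at least $F(n-1)/n\ge(n-1)R/4$. □

### 3.2. The heuristic of Baltz and Srivastav

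PracticalCongestion [3, Algorithm 3.1] first serves the requests in order with lengths $n^{c(e)/\lambda-1}$, where $\lambda$ is the current value of $\max\{1,c_{\max}\}$. It then repeatedly tries to improve each tree $T_i$. For this it sets $A:=|E(T_i)|$ and computes a tree for lengths proportional to $A^{c(e)-1}$ on $T_i$ and to $A^{c(e)}$ elsewhere. The computed tree is the only candidate to replace $T_i$.

**Proposition 3.2.** *For every integer $q\ge3$ there is a planar instance with at most $q(2q)^q$ nodes, two-terminal requests and integral optimum 2, on which every exact run of* PracticalCongestion *returns congestion $q$. This holds for any number of improvement steps. The worst-case ratio of the heuristic is therefore $\Omega(\log n/\log\log n)$.*

*Proof.* Let $\ell:=(2q)^q$. Join two nodes $s,t$ by internally disjoint paths: one short path with 2 edges and $q$ long paths with $\ell$ edges each. Then $\ell<n\le q\ell$. Request $\{s,t\}$ exactly $2q$ times. The integral optimum is 2.

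The first request takes the short path. After that, every used edge has length 1, while an unused long path has length $\ell/n<1$. So the next $q$ requests take the $q$ long paths.

For each of the remaining $q-1$ requests, the short path has congestion $\lambda<q$ and length 2. Each long path has length

$$\ell\,n^{1/\lambda-1}\ge n^{1/\lambda}/q>\ell^{1/q}/q=2.$$

So all these requests take the short path, whose congestion reaches $q$.

No improvement step changes this solution. For a request on the short path we have $A=2$. Its own path has length $2^q$, and each alternative has length $2\ell>2^q$. For a request on a long path we have $A=\ell$. Its own path has length $\ell$, and the alternatives have lengths $\ell^2$ and $2\ell^q$. In both cases the current path is the unique shortest one. □

A proof that this heuristic is near-optimal, as asked for in [3], must therefore restrict the graphs or the requests.
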